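# Off-policy linear TD(λ) that is non-expansive on every data stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Hasselt, Mahmood and Sutton (2014) derived true online GTD(λ), found it robust to large step sizes and long traces, and left open how importance sampling is best applied in a forward view. One can weight the errors, or only the returns. We study this choice from the standpoint of stability. For one-step linear updates, only the even mixture of the two can be made stable on every data stream, at every discount, with an emphasis of bounded mean. We extend this mixture to all λ and derive an exactly equivalent $O(n)$ algorithm, *balanced TD(λ)*. For every step size and every stream of features, rewards and importance ratios, its update never increases the distance between two weight vectors.

For a discount $\gamma<1$, bounded features, rewards in $[-1,1]$ and zero initial weights, we prove three further results. First, at any constant step size the time-averaged mean square of the predictions is at most $1/(1-\gamma)^2$, whatever the policies. Second, the prediction error is bounded in terms of that of any fixed linear predictor, without Markov, stationarity or mixing assumptions. Third, on stationary ergodic streams with persistently exciting features and slowly vanishing step sizes, the weights converge in mean square to the emphatic TD(λ) solution, even if the ratios have infinite variance. In contrast, on a one-state problem with small step sizes, the mean squared errors of emphatic TD(λ) and true online GTD(1) grow at least as fast as $e^{cT^2}$.

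## 1 Stability of off-policy learning

Linear supervised learning has a property that temporal-difference (TD) learning lacks. With a suitably normalized step size, no single least-mean-squares update can move two weight vectors apart. Its stability therefore does not depend on how the data were generated. Off-policy TD algorithms are usually stable only on average. A single update can amplify an error by a factor proportional to a product of importance-sampling ratios, and these products can have infinite variance.

Van Hasselt, Mahmood and Sutton (2014) approached this problem by extending the true online equivalence of van Seijen and Sutton (2014) to GTD(λ) (Maei, 2011). In their experiments the new algorithm tolerated much larger step sizes and trace parameters. Their forward view applies the ratios to the TD errors. They noted that the ratios could be applied to the returns instead, and asked which off-policy forward view is best.

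Later theory has mostly taken one of two routes. The first keeps the full products of ratios and proves asymptotic results. These include almost sure convergence of emphatic TD(λ) (Sutton, Mahmood & White, 2016) and of gradient TD methods in finite Markov decision processes, under restrictions on the step sizes (Yu, 2015; Liu, Chen & Zhang, 2025; Mahadevan et al., 2026). They also include results for larger step sizes when the weights are confined to a bounded set (Yu, 2016). The second route controls the variance by cutting, truncating or restarting the traces (Munos et al., 2016; Zhang & Whiteson, 2022; Guan, Xu & Liang, 2022). Guarantees for arbitrary sequences are known in the on-policy case (Schapire & Warmuth, 1996).

In this paper we show that the choice between errors and returns decides whether off-policy TD learning can be stable on every stream. Neither extreme works in general, but the midpoint does. The resulting algorithm has one weight vector and one trace vector, and it does not clip, cut or project anything. To our knowledge, it is the first such algorithm with mean-square guarantees that need no moment of the ratios beyond their mean of one.

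Two of its ingredients are known. The emphasis is that of Sutton et al. (2016), who showed that it makes the *expected* update matrix positive definite. The step is implicit, as in the proximal point method (Rockafellar, 1976; Bianchi, 2016) and implicit TD (Tamar et al., 2014). The new ingredient is a control variate that makes *every sampled* update matrix positive semidefinite without changing the expected update.

## 2 Problem setting

At each time $t$ an agent observes a feature vector $\phi_t\in\mathbb R^n$ and selects an action according to a behavior policy. It then observes a reward $R_{t+1}$ and the ratio $\rho_t\ge0$ of the probabilities of that action under the target and behavior policies. Its prediction at time $t$ is $V_t\doteq\phi_t^\top\theta_t$. We fix a discount $\gamma\in(0,1)$ and a trace parameter $\lambda\in[0,1]$, and write $H\doteq1/(1-\gamma)$.

A *stream* is any sequence of features, nonnegative ratios and rewards. Some of our results hold for each stream separately.

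Whenever we take expectations, we make the following standing assumptions. Let $\mathcal H_t$ be the history, including any hidden state, just before the action at time $t$. Thus $\phi_t$, $\rho_{t-1}$ and $R_t$ are $\mathcal H_t$-measurable. We assume

$$\|\phi_t\|\le1,\qquad |R_{t+1}|\le1,\qquad \mathbb E[\rho_t\mid\mathcal H_t]=1 .$$

The last condition says that the behavior policy gives positive probability to every action the target policy might take. The environment need not be Markov or stationary, and both policies may depend on the history. Step sizes are positive and deterministic.

The value to be predicted is

$$v_t\doteq\sum_{j\ge0}\gamma^j\,\mathbb E[\rho_t\cdots\rho_{t+j}R_{t+j+1}\mid\mathcal H_t].$$

In a Markov decision process with a fixed target policy $\pi$, this is $v_\pi(S_t)$. In general it satisfies

$$|v_t|\le H,\qquad v_t=\mathbb E[\rho_t(R_{t+1}+\gamma v_{t+1})\mid\mathcal H_t]. \tag{1}$$

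## 3 Weighting errors or weighting returns

We begin with $\lambda=0$. For $\nu\in[0,1]$, consider the update

$$\theta_{t+1}=\theta_t+\alpha m_t\Big(\rho_t(R_{t+1}+\gamma\phi_{t+1}^\top\theta_t)-(1-\nu+\nu\rho_t)\,\phi_t^\top\theta_t\Big)\phi_t .$$

The choice $\nu=1$ weights the error, and $\nu=0$ weights only the return. All choices have the same conditional expectation. The *emphasis* $m_t$ may be any positive function of $\rho_0,\dots,\rho_{t-1}$.

Take a stream that ends with $\rho_T=0$, so that no bootstrapped term is left pending. Run the update from two initial vectors with difference $z$, and let $x_t=\phi_t^\top z$. The squared distance between the runs changes by $-2\alpha\,\mathcal Q+O(\alpha^2)$, where

$$\mathcal Q=\sum_{t=0}^{T}m_t\big[(1-\nu+\nu\rho_t)x_t^2-\gamma\rho_tx_tx_{t+1}\big].$$

The first-order term is the same for offline, online and implicit versions of the update. Call the emphasis *dissipative* if $\mathcal Q\ge0$ for every such stream and all real $x_t$. Without this property, some stream moves two runs apart for all small step sizes, under each of these versions.

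**Theorem 1 (Which weightings can be stable).**

*(a) If $4\nu(1-\nu)>\gamma^2$, there is a dissipative emphasis with $m_t\ge1$ whose mean is bounded uniformly over time and over all policies.*

*(b) If $4\nu(1-\nu)<\gamma^2$, there are policies with bounded ratios under which $\mathbb E[m_t]$ grows exponentially for every dissipative emphasis. For $\nu=1$, no dissipative emphasis exists.*

*Proof.* (a) Let $\beta=\gamma^2/(4\nu(1-\nu))<1$, $m_0=1$ and $m_{t+1}=\beta\rho_tm_t+1$. Then $\mathbb E[m_t]\le1/(1-\beta)$. Grouping each term $(1-\nu)m_{t+1}x_{t+1}^2$ with the preceding step gives

$$\mathcal Q\ge\sum_{t<T}\rho_tm_t\big[\nu x_t^2-\gamma x_tx_{t+1}+(1-\nu)\beta x_{t+1}^2\big].$$

Each bracket is a perfect square.

(b) Let the target policy always take one action, which the behavior policy takes with probability $1/\bar\rho$. Consider the stream with $\rho_0=\dots=\rho_t=\bar\rho$ and $\rho_{t+1}=0$, and let only $x_t$ and $x_{t+1}$ be nonzero. Then

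$$\mathcal Q=m_t(1-\nu+\nu\bar\rho)x_t^2-\gamma\bar\rho\, m_tx_tx_{t+1}+(1-\nu)m_{t+1}x_{t+1}^2 .$$

For $\nu=1$ this takes negative values. For $\nu<1$ it is nonnegative only if

$$m_{t+1}\ge\frac{\gamma^2\bar\rho^2}{4(1-\nu)(1-\nu+\nu\bar\rho)}\,m_t .$$

The first $t$ ratios equal $\bar\rho$ with probability $\bar\rho^{-t}$. Hence

$$\mathbb E[m_t]\ge m_0\left(\frac{\gamma^2\bar\rho}{4(1-\nu)(1-\nu+\nu\bar\rho)}\right)^t,$$

and the base exceeds one for large $\bar\rho$. □

The condition in (a) is $|2\nu-1|<\sqrt{1-\gamma^2}$. It excludes both conventional weightings at every discount, and only $\nu=\tfrac12$ satisfies it at all discounts.

## 4 A balanced forward view

We now extend the midpoint weighting to all $\lambda$. Start from $F_0=M_0=1$ and $\psi_0=\phi_0$, and define

$$\begin{aligned}
W_t&=\rho_tF_t, & F_{t+1}&=1+\gamma W_t,\\
M_{t+1}&=1+\gamma(1-\lambda)W_t,\qquad & F_{t+1}\psi_{t+1}&=\gamma\lambda W_t\psi_t+M_{t+1}\phi_{t+1}.
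\end{aligned}\tag{2}$$

Here $F_t$, $M_t$ and $W_t\psi_t$ are the follow-on trace, the emphasis and the eligibility trace of emphatic TD(λ) with unit interest. Because $\gamma\lambda W_t+M_{t+1}=F_{t+1}$, the vector $\psi_t$ is a convex combination of past features. Also,

$$W_t=\sum_{j=0}^t\gamma^j\rho_{t-j}\cdots\rho_t,\qquad\text{so}\qquad \mathbb E[M_t]\le\mathbb E[F_t]=\mathbb E[W_t]\le H. \tag{3}$$

For fixed weights $\theta$, we define the *balanced return* by

$$G_k=\rho_k\big(R_{k+1}+\gamma(1-\lambda)\phi_{k+1}^\top\theta+\gamma\lambda G_{k+1}\big)+\tfrac12(1-\rho_k)\psi_k^\top\theta .$$

The last term has conditional mean zero. Dropping it gives the weighting of returns, and replacing it with $(1-\rho_k)\phi_k^\top\theta$ gives the weighting of errors. We use half of the latter correction and evaluate it at the averaged features $\psi_k$. For $\lambda=0$ we have $\psi_k=\phi_k$, which recovers $\nu=\tfrac12$.

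For online learning we need interim targets. With data up to time $t$, let $Y_t^t=\tfrac12\psi_t^\top\theta_t$ and, for $k<t$,

$$Y_k^t=\rho_k\big(R_{k+1}+\gamma(1-\lambda)V_{k+1}+\gamma\lambda Y_{k+1}^t\big)+\tfrac12\psi_k^\top(\theta_k-\rho_k\theta_{k+1}).$$

The forward view requires, at every horizon $t$, that

$$\theta_t=\alpha\sum_{k=0}^tM_k\,(Y_k^t-V_k)\,\phi_k . \tag{4}$$

This differs from a true online forward view in two ways. Each error is measured from the prediction $V_k$ that was actually made. In addition, $\theta_t$ appears on both sides, so (4) is an equation to be solved.

## 5 Backward view: balanced TD(λ)

Define the matrix

$$\mathbf L_t\doteq\tfrac12W_t\psi_t\psi_t^\top-\gamma(1-\lambda)W_t\psi_t\phi_{t+1}^\top+M_{t+1}\phi_{t+1}\phi_{t+1}^\top-\tfrac12F_{t+1}\psi_{t+1}\psi_{t+1}^\top$$

and the direction $d_t(\theta)\doteq W_tR_{t+1}\psi_t-\mathbf L_t\theta$. *Balanced TD(λ)* consists of the traces (2) and the implicit update

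$$\theta_{t+1}=\theta_t+\alpha_t\,d_t(\theta_{t+1}). \tag{5}$$

All of our guarantees rest on the following lemma, which uses the nonnegative quadratic form

$$\ell_t(x,y)\doteq x^2+(1-\gamma)W_t\,y^2+\gamma(1-\lambda)W_t\,(x-y)^2 .$$

**Lemma 1 (Every sample is dissipative).** *On every stream, and for all $z\in\mathbb R^n$,*

$$2z^\top\mathbf L_tz\ \ge\ \ell_t(\phi_{t+1}^\top z,\ \psi_t^\top z). \tag{6}$$

*Moreover, for all real $x$ and $y$, with $\ell=\ell_t(x,y)$,*

$$W_ty^2\le H\ell,\qquad M_{t+1}x^2\le(1-\gamma\lambda)H\ell,\qquad \gamma\lambda W_ty^2+M_{t+1}x^2\le H\ell. \tag{7}$$

*Proof.* Write $W=W_t$, $M=M_{t+1}$ and $k=\gamma(1-\lambda)W=M-1$. For (6), let $x=\phi_{t+1}^\top z$ and $y=\psi_t^\top z$. By (2) and Jensen's inequality,

$$F_{t+1}(\psi_{t+1}^\top z)^2\le\gamma\lambda Wy^2+Mx^2 .$$

Therefore

$$2z^\top\mathbf L_tz\ge Wy^2-2kxy+2Mx^2-\gamma\lambda Wy^2-Mx^2=x^2+(1-\gamma)Wy^2+k(x-y)^2 .$$

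The first bound in (7) is immediate. Applying the Cauchy–Schwarz inequality to $x=y+(x-y)$ gives

$$kx^2\le\Big(1+\frac{\gamma(1-\lambda)}{1-\gamma}\Big)\big((1-\gamma)Wy^2+k(x-y)^2\big).$$

The first factor equals $(1-\gamma\lambda)H\ge1$, so adding $x^2$ gives the second bound. The third is the second plus $\gamma\lambda$ times the first. □

For on-policy TD, the *expected* update matrix is known to have a quadratic form made of squared values and squared differences of values (Ollivier, 2018; Liu & Olshevsky, 2021). Lemma 1 gives such a form for a single off-policy transition.

**Theorem 2 (Equivalence).** *On every stream and for all positive step sizes, update (5) has a unique solution, computable with $O(n)$ time and memory. For a constant step size, the forward view (4) has a unique solution, and it equals the sequence produced by (5) from $\theta_0=0$.*

*Proof.* By (6), $\mathbf I+\alpha_t\mathbf L_t$ is invertible. Let $\mathbf P=[\psi_t,\ \phi_{t+1}]$ and $p=(\gamma\lambda W_t,\ M_{t+1})^\top$. Then $\mathbf L_t=\mathbf P\mathbf N\mathbf P^\top$ with

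$$\mathbf N=\begin{pmatrix}W_t/2&-\gamma(1-\lambda)W_t\\0&M_{t+1}\end{pmatrix}-\frac{pp^\top}{2F_{t+1}} .$$

Substitution shows that (5) is solved by

$$\theta_{t+1}=\theta_t+\alpha_t\mathbf P\,(\mathbf I_2+\alpha_t\mathbf N\mathbf P^\top\mathbf P)^{-1}\Big((W_tR_{t+1},\,0)^\top-\mathbf N\mathbf P^\top\theta_t\Big).$$

The $2\times2$ matrix is invertible because its determinant equals $\det(\mathbf I+\alpha_t\mathbf L_t)$.

At $t=0$, equation (4) reads $\theta_0=-\tfrac\alpha2\phi_0\phi_0^\top\theta_0$, which forces $\theta_0=0$. For $k<t$, the targets satisfy

$$Y_k^{t+1}-Y_k^t=\gamma\lambda\rho_k\,(Y_{k+1}^{t+1}-Y_{k+1}^t),$$

which is the condition used by van Hasselt et al. (2014). Unrolling (2) gives $\sum_{k\le t}M_k\phi_k\prod_{j=k}^{t-1}\gamma\lambda\rho_j=F_t\psi_t$. When the horizon advances, the sum in (4) therefore changes by

$$(Y_t^{t+1}-Y_t^t)F_t\psi_t+M_{t+1}(Y_{t+1}^{t+1}-V_{t+1})\phi_{t+1},$$

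where

$$Y_t^{t+1}-Y_t^t=\rho_t\big(R_{t+1}+\gamma(1-\lambda)V_{t+1}+\gamma\lambda Y_{t+1}^{t+1}-\tfrac12\psi_t^\top\theta_{t+1}\big).$$

The two terms containing $Y_{t+1}^{t+1}$ add up to $\tfrac12F_{t+1}\psi_{t+1}\psi_{t+1}^\top\theta_{t+1}$. The change is thus $d_t(\theta_{t+1})$, and the claim follows by induction. □

We will repeatedly use the following consequence of Lemma 1. Fix $u\in\mathbb R^n$, and let $z_t=\theta_t-u$ and $\Delta_t=\theta_{t+1}-\theta_t$. Then $\Delta_t=\alpha_t(d_t(u)-\mathbf L_tz_{t+1})$. Taking the inner product with $2z_{t+1}$ and using (6) gives

$$\|z_{t+1}\|^2-\|z_t\|^2+\|\Delta_t\|^2\le\alpha_t\Big(2z_{t+1}^\top d_t(u)-\ell_t(\phi_{t+1}^\top z_{t+1},\psi_t^\top z_{t+1})\Big). \tag{8}$$

**Theorem 3 (Stability).** *For every $\lambda\in[0,1]$ and all positive step sizes, balanced TD(λ) has the following properties.*

*(a) Two runs on the same stream satisfy $\|\theta_{t+1}-\theta'_{t+1}\|\le\|\theta_t-\theta'_t\|$ at every step.*

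*(b) On every stream,*

$$\|\theta_T\|^2+\sum_{t<T}\alpha_tV_{t+1}^2\le\|\theta_0\|^2+H\sum_{t<T}\alpha_tW_tR_{t+1}^2 .$$

*(c) Under the standing assumptions, with $\theta_0=0$ and any constant step size,*

$$\frac1T\sum_{t=1}^T\mathbb E[V_t^2]\le\frac1{(1-\gamma)^2}\qquad\text{for all }T .$$

*Proof.* Take $u=0$ in (8), and let $y=\psi_t^\top\theta_{t+1}$. Then

$$2\theta_{t+1}^\top d_t(0)=2W_tR_{t+1}y\le(1-\gamma)W_ty^2+HW_tR_{t+1}^2 .$$

Summing over $t$ gives (b). The difference of two runs follows (5) with all rewards equal to zero, so the same one-step inequality gives (a). Part (c) follows from (b) and (3). □

The bound in (c) is the square of the largest value that a true prediction can have. It does not depend on the step size, the features, $\lambda$, or the distance between the policies.

Part (c) also covers off-policy control. Let $\phi_t$ describe a state–action pair, include that action in $\mathcal H_t$, and let $\rho_t$ be the ratio for the next action under a target policy that is greedy for $\theta_t$. The standing assumptions still hold, provided the behavior policy can take the greedy action.

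## 6 Prediction error

Stability alone does not make predictions accurate. We now compare the algorithm with an arbitrary weight vector $u$, whose emphasis-weighted error is

$$\mathcal E_T(u)\doteq\frac1T\sum_{t=1}^T\mathbb E\big[M_t(\phi_t^\top u-v_t)^2\big].$$

For $\lambda=1$ we have $M_t=1$, and this is the ordinary mean squared error. For $\lambda<1$, the emphasis adds weight to the situations that the target policy would lead to. For the algorithm, define

$$\mathrm{MSE}_T\doteq\frac1T\sum_{t=1}^T\mathbb E[(V_t-v_t)^2],\qquad \mathrm{MSE}^M_T\doteq\frac1T\sum_{t=1}^T\mathbb E[M_t(V_t-v_t)^2].$$

**Theorem 4 (Error in arbitrary environments).** *Under the standing assumptions, run balanced TD(λ) from $\theta_0=0$ with any constant step size $\alpha$. Let $u\in\mathbb R^n$, $B=H+\|u\|$ and $\eta\in(0,1)$. Then*

$$\max\left\{\mathrm{MSE}_T,\ \frac{1-\gamma}{1-\gamma\lambda}\,\mathrm{MSE}^M_T\right\}\le\frac{\mathcal E_T(u)+\mathcal R_T}{1-\eta},$$

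*where*

$$\mathcal R_T=\frac{\|u\|^2}{\alpha T}+\frac{B^2}{T}\sum_{t<T}\mathbb E\left[\min\Big\{\alpha W_t^2,\ \frac{6H}\eta W_t\Big\}\right]+\frac{6H^2B^2}{\eta T}.$$

*Proof.* Let $z_t=\theta_t-u$, and define

$$\varepsilon_t=v_t-\phi_t^\top u,\quad D_t=V_t-v_t,\quad y_t^-=\psi_t^\top z_t,\quad y_t^+=\psi_t^\top z_{t+1},\quad \Lambda_t=\ell_t(D_{t+1},y_t^+).$$

By (7), both $D_{t+1}^2$ and $\frac{1-\gamma}{1-\gamma\lambda}M_{t+1}D_{t+1}^2$ are at most $\Lambda_t$. It therefore suffices to bound $\sum_{t<T}\mathbb E[\Lambda_t]$.

*Preliminary bounds.* Set $\hat y_0=0$, $\Lambda_{-1}=0$ and

$$\hat y_{t+1}=(\gamma\lambda W_ty_t^++M_{t+1}D_{t+1})/F_{t+1}.$$

Since $\phi_t^\top z_t=D_t+\varepsilon_t$, equation (2) gives $y_t^-=\hat y_t+(M_t/F_t)\varepsilon_t$ for $t\ge1$. Also $|\varepsilon_t|\le B$ and $|y_0^-|\le B$. Using Jensen's inequality and (7), we obtain for all $t\ge0$

$$|y_t^-|\le|\hat y_t|+B,\qquad F_t\hat y_t^2\le H\Lambda_{t-1},\qquad W_t(y_t^+)^2\le H\Lambda_t. \tag{9}$$

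To check integrability, apply (8) with comparator $0$ and use $2W_t|y|\le\tfrac12\ell_t(x,y)+2HW_t$, which follows from (7). Summing shows that $\ell_t(V_{t+1},\psi_t^\top\theta_{t+1})$ is integrable. The term $\ell_t(v_{t+1},\psi_t^\top u)$ is at most a constant times $1+W_t$. Since $\sqrt{\ell_t}$ obeys the triangle inequality, $\Lambda_t$ is integrable. By (9), (3) and the Cauchy–Schwarz inequality, so is every term below.

*Decomposing the update.* Let

$$g_t=R_{t+1}+\gamma v_{t+1}-\tfrac12\psi_t^\top u,\qquad c_t=v_t-\tfrac12\psi_t^\top u .$$

Both are at most $B$ in absolute value, and $\mathbb E[\rho_tg_t\mid\mathcal H_t]=c_t$ by (1). Substituting $\phi_{t+1}^\top u=v_{t+1}-\varepsilon_{t+1}$ into $d_t(u)$ and using (2) gives

$$d_t(u)=W_tg_t\psi_t-F_{t+1}c_{t+1}\psi_{t+1}+\varepsilon_{t+1}\big(\phi_{t+1}+(M_{t+1}-1)(\phi_{t+1}-\psi_t)\big).$$

Completing squares gives, for all real $x$, $y$ and $\varepsilon$,

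$$\ell_t(x,y)-2\varepsilon\big(x+(M_{t+1}-1)(x-y)\big)=\ell_t(x-\varepsilon,y)-M_{t+1}\varepsilon^2 .$$

Insert both identities into (8), divide by $\alpha$, and sum over $t<T$. After regrouping,

$$\begin{aligned}
\sum_{t<T}\Lambda_t\le{}&\frac{\|u\|^2}\alpha+\sum_{t=1}^TM_t\varepsilon_t^2+2\sum_{t<T}F_t(\rho_tg_t-c_t)y_t^-\\
&+\sum_{t<T}Z_t+2F_0c_0y_0^--2F_Tc_Ty_T^-,
\end{aligned}\tag{10}$$

where $Z_t=2W_tg_t(y_t^+-y_t^-)-\|\Delta_t\|^2/\alpha$. The third term on the right has mean zero, because $F_ty_t^-$ is $\mathcal H_t$-measurable.

*Bounding $Z_t$.* Since $|y_t^+-y_t^-|\le\|\Delta_t\|$, we have $Z_t\le\alpha B^2W_t^2$. By (9), we also have

$$Z_t\le2BW_t\big(|y_t^+|+|\hat y_t|+B\big)\le\frac\eta{2H}W_t\big((y_t^+)^2+\hat y_t^2\big)+\frac{6H}\eta B^2W_t .$$

Combine the two bounds, and use (9) with $\mathbb E[W_t\hat y_t^2]=\mathbb E[F_t\hat y_t^2]$. This gives

$$\mathbb E[Z_t]\le\frac\eta2\,\mathbb E[\Lambda_t+\Lambda_{t-1}]+B^2\,\mathbb E\Big[\min\Big\{\alpha W_t^2,\frac{6H}\eta W_t\Big\}\Big].$$

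*Boundary terms.* In the same way, the last two terms of (10) are together at most

$$2B^2+\frac\eta2\Lambda_{T-1}+\Big(\frac{2H}\eta+2\Big)B^2F_T .$$

By (3), their mean is at most $\frac\eta2\mathbb E[\Lambda_{T-1}]+6H^2B^2/\eta$.

After taking expectations in (10), each $\mathbb E[\Lambda_t]$ appears on the right with total coefficient $\eta$. Moving these terms to the left completes the proof. □

The factor $(1-\gamma\lambda)/(1-\gamma)$ agrees with the known bound for the emphatic fixed point in a Markov decision process (Hallak et al., 2016). Theorem 4 applies to the predictions made during learning, in environments that need not have a fixed point. The minimum in $\mathcal R_T$ shows that a large trace has only a linear cost, so $\mathcal R_T$ is finite even when $W_t$ has infinite variance.

**Corollary 1 (Rates).** *In the setting of Theorem 4, fix $u$.*

*(a) Suppose $\mathbb E[\rho_t\log^+\!\rho_t\mid\mathcal H_t]$ is bounded by a constant. If $\alpha$ is chosen with $\alpha\to0$ and $\alpha T\to\infty$, then $\mathrm{MSE}_T\le\mathcal E_T(u)+o(1)$.*

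*(b) Suppose $\rho_t\le\bar\rho$ and $\gamma^2\bar\rho>1$. Let $\zeta=\log(1/\gamma)/\log\bar\rho$ and $\alpha=T^{\zeta-1}$. Then $\mathcal R_T=O(T^{-\zeta})$, with a constant that depends only on $\gamma$, $\bar\rho$, $\eta$ and $\|u\|$.*

*Proof.* Let $K=6H/\eta$ and $f(w)=\min\{\alpha w^2,Kw\}$. The function $\sqrt f$ is concave and vanishes at zero, so it is subadditive. Put $X_{t,j}=\gamma^j\rho_{t-j}\cdots\rho_t$. By (3) and Minkowski's inequality,

$$\sqrt{\mathbb E[f(W_t)]}\le\sum_{j=0}^t\sqrt{\mathbb E[f(X_{t,j})]},\qquad \mathbb E[f(X_{t,j})]\le K\gamma^j .$$

(a) For fixed $j$, the mean of $X_{t,j}\log^+X_{t,j}$ is bounded in $t$. These variables are therefore uniformly integrable, and $\sup_t\mathbb E[f(X_{t,j})]\to0$ as $\alpha\to0$. Dominated convergence in $j$ gives $\mathcal R_T\to0$ for each $\eta$. Since $\mathcal E_T(u)\le HB^2$, we can then let $\eta\to0$.

(b) Let $l=\log T/\log\bar\rho$, so that $\gamma^l=T^{-\zeta}$ and $\alpha=(\gamma\bar\rho)^{-l}$. Since $X_{t,j}\le\bar\rho(\gamma\bar\rho)^j$ and $\mathbb E[X_{t,j}]=\gamma^j$,

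$$\mathbb E[f(X_{t,j})]\le\gamma^l\min\big\{\bar\rho\,(\gamma^2\bar\rho)^{j-l},\ K\gamma^{j-l}\big\}.$$

The square roots decay geometrically on both sides of $j=l$, so $\mathbb E[f(W_t)]=O(T^{-\zeta})$. Finally, $1/(\alpha T)=T^{-\zeta}$. □

The condition in (a) holds whenever the Kullback–Leibler divergence of the target policy from the behavior policy is bounded. With $\lambda=1$, the algorithm then predicts asymptotically as well as any fixed linear predictor, in any environment that meets the standing assumptions.

For $\lambda<1$, no learner can improve the exponent in (b) for the emphasis-weighted error.

**Theorem 5 (Lower bound).** *Fix $\lambda<1$ and $\bar\rho>1$, and let $\zeta=\log(1/\gamma)/\log\bar\rho$. There is a $c>0$ such that, for all large $T$ and every learner, some finite Markov decision process has $\mathrm{MSE}_T^M\ge cT^{-\zeta}$. This process has one feature, ratios at most $\bar\rho$, and $\mathcal E_T(u)=0$ for some $|u|=H$.*

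*Proof.* Let $q=1/\bar\rho$ and $l=\lceil\log(2T)/\log\bar\rho\rceil$. The states are $0,\dots,l$, and the process starts in $0$. One action moves from $s$ to $\min\{s+1,l\}$, and the other resets to $0$. The target policy always advances, and the behavior policy advances with probability $q$. The reward for acting in state $l$ is $\omega\in\{-1,1\}$, and all other rewards are zero. With $\phi(s)=\gamma^{l-s}$, the values are represented exactly by $u=\omega H$.

Let $\tau$ be the first time in state $l$. A union bound gives $\mathbb P(\tau\le T)\le Tq^l\le\frac12$. For $l<t\le T$, the event $\tau=t$ occurs if state $l$ has not been reached by time $t-l-1$, and a reset and $l$ advances follow. Hence $\mathbb P(\tau=t)\ge\frac12(1-q)q^l$.

The observations up to time $\tau$ do not depend on $\omega$. Averaged over the two signs, $(V_\tau-v_\tau)^2$ is therefore at least $H^2$. By (2) and (3), $M_\tau\ge(1-\lambda)(\gamma\bar\rho)^l$. For at least one sign,

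$$\mathrm{MSE}_T^M\ge\tfrac12(1-l/T)(1-q)(1-\lambda)H^2\gamma^l,$$

and $\gamma^l\ge\gamma(2T)^{-\zeta}$. □

## 7 Convergence

On a stationary stream, the new control variate does not change what is learned. We call the features *persistently exciting* if there are $\sigma>0$ and $N_0$ such that, for all $t$,

$$\mathbb E\Big[\sum_{j=1}^{N_0}\phi_{t+j}\phi_{t+j}^\top\ \Big|\ \mathcal H_t\Big]\succeq\sigma N_0\mathbf I .$$

This holds for a finite irreducible behavior chain whose feature vectors span $\mathbb R^n$.

**Theorem 6 (Mean-square convergence).** *In addition to the standing assumptions, suppose that $(\phi_t,\rho_t,R_{t+1})$ is stationary and ergodic, and that the features are persistently exciting. Suppose*

$$\alpha_t\to0,\qquad \sum_t\alpha_t=\infty,\qquad \alpha_{t+1}/\alpha_t\to1 .$$

*Then, from any fixed $\theta_0$, we have $\mathbb E\|\theta_t-\theta_*\|^2\to0$, where $\theta_*$ is the fixed point of emphatic TD(λ). For $\lambda=1$, $\theta_*$ minimizes $\mathbb E[(\phi_t^\top\theta-v_t)^2]$.*

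*Proof.* *The limit.* Extend the stream to negative times, and mark with $\circ$ the quantities obtained by starting (2) in the infinite past. They are stationary and ergodic, and $\mathbb E[F_t^\circ]=H$. We have $F_t\le F_t^\circ$ and $\mathbb E[F_t^\circ-F_t]=\gamma^{t+1}H$.

The vector $F_t^\circ\psi_t^\circ-F_t\psi_t$ is a combination of features with nonnegative coefficients that sum to $F_t^\circ-F_t$, so it tends to zero in $L^1$. The same holds after multiplying by $\rho_t$. The map $(e,w)\mapsto ee^\top/w$ is Lipschitz on the cone $\|e\|\le w$. Hence $d_t(\theta)-d_t^\circ(\theta)\to0$ in $L^1$ for each $\theta$.

Because $\mathbb E[\rho_t\mid\mathcal H_t]=1$, the first and last terms of $\mathbf L_t^\circ$ cancel in expectation. Write $e_t=W_t^\circ\psi_t^\circ$. By (2) and stationarity, $\mathbb E[e_t\phi_t^\top]=\gamma\lambda\mathbb E[e_t\phi_{t+1}^\top]+\mathbb E[M_t^\circ\phi_t\phi_t^\top]$. Therefore

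$$\mathbb E[d_t^\circ(\theta)]=\mathbb E\big[e_t(R_{t+1}+\gamma\phi_{t+1}^\top\theta-\phi_t^\top\theta)\big],$$

which is the expected update of emphatic TD(λ). By (6), $z^\top\mathbb E[\mathbf L_t^\circ]z\ge\sigma\|z\|^2/2$, so this expected update has a unique zero $\theta_*$. For $\lambda=1$ it equals $\mathbb E[\phi_tv_t]-\mathbb E[\phi_t\phi_t^\top]\theta$, which proves the last claim.

*One step.* Let $z_t=\theta_t-\theta_*$, which is square integrable by Theorem 3(b). Write $d_t=d_t(\theta_*)$. For any $z$, with $x=\phi_{t+1}^\top z$ and $y=\psi_t^\top z$, the definition of $d_t$ gives

$$|z^\top d_t|\le(1+2\|\theta_*\|)\big(W_t|y|+M_{t+1}|x|\big).$$

Set $C=2\sqrt H(1+2\|\theta_*\|)$. By (7),

$$\|d_t\|\le C(1+W_t),\qquad |z^\top d_t|\le C\sqrt{(1+W_t)\,\ell_t(x,y)} .$$

For a threshold $K>0$, used only in the analysis, let

$$\xi_t=\min\{1,K/(1+W_t)\}\,d_t,\qquad r_t=(1+W_t-K)_+ .$$

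Then $\|\xi_t\|\le CK$, $\|d_t-\xi_t\|\le Cr_t$, and

$$2|z^\top(d_t-\xi_t)|\le2C\sqrt{r_t\,\ell_t(x,y)}\le\tfrac12\ell_t(x,y)+2C^2r_t .$$

Thus (8) yields

$$\|z_{t+1}\|^2-\|z_t\|^2+\|\Delta_t\|^2\le\alpha_t\Big(-\tfrac12(\phi_{t+1}^\top z_{t+1})^2+2z_{t+1}^\top\xi_t+2C^2r_t\Big). \tag{11}$$

*One block.* Fix $\epsilon>0$, and choose $K$ with $4C^2\mathbb E[r_t^\circ]\le\epsilon$. Since $\mathbb E[d_t^\circ]=0$, this implies $\|\mathbb E[\xi_t^\circ]\|\le\epsilon$. By the mean ergodic theorem, there is a multiple $N$ of $N_0$ for which $\sum_{j<N}\xi_j^\circ$ has $L^2$ norm at most $2\epsilon N$. The differences $\xi_t-\xi_t^\circ$ are bounded and tend to zero in probability, and hence in $L^2$.

Consider the block $t\le j<t+N$, and let $s_j=\alpha_j/\alpha_t$. For large $t$, all $s_j$ lie in $[\frac12,2]$, and $\sum_js_j\xi_j$ has $L^2$ norm at most $3\epsilon N$. Let $S=\sum_j\|\Delta_j\|^2$. Then $\|z_{j+1}-z_t\|^2\le NS$, and so $(\phi_{j+1}^\top z_{j+1})^2\ge\frac12(\phi_{j+1}^\top z_t)^2-NS$. Summing (11) over the block gives

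$$\begin{aligned}
\|z_{t+N}\|^2-\|z_t\|^2+S\le\alpha_t\Big(&-\tfrac18\sum_j(\phi_{j+1}^\top z_t)^2+2z_t^\top\sum_js_j\xi_j+4C^2\sum_jr_j\\
&+N^2S+4CKN^{3/2}\sqrt S\Big).
\end{aligned}$$

For large $t$, the last two terms, including the factor $\alpha_t$, are at most

$$S+8\alpha_t^2C^2K^2N^3\le S+\alpha_tN\epsilon .$$

Let $\mu_t=\mathbb E\|z_t\|^2$. Taking expectations, and using persistent excitation and $r_j\le r_j^\circ$,

$$\begin{aligned}
\mu_{t+N}&\le\mu_t+\alpha_tN\Big(-\frac\sigma8\mu_t+6\epsilon\sqrt{\mu_t}+2\epsilon\Big)\\
&\le\Big(1-\frac{\alpha_tN\sigma}{16}\Big)\mu_t+\alpha_tN\Big(\frac{144\epsilon^2}\sigma+2\epsilon\Big).
\end{aligned}$$

The step sizes have an infinite sum along each residue class modulo $N$. Hence $\limsup_t\mu_t\le\frac{16}\sigma\big(\frac{144\epsilon^2}\sigma+2\epsilon\big)$, and $\epsilon$ was arbitrary. □

The theorem does not require square-summable step sizes, a mixing rate, or a second moment of the ratios.

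## 8 Comparison on a one-state problem

The corresponding mean-square statements are false for emphatic TD(λ) and for true online GTD(1). Consider a single state with $\phi=1$ and two actions. The target policy always takes the first action, which the behavior policy takes with probability $1/\bar\rho$. The rewards are independent fair signs, so the true value is zero.

**Theorem 7 (Growth of the error for existing algorithms).** *In this problem, let $\theta_0=0$ and $\alpha_t=\alpha/(t+1)^\kappa$, where $\kappa\in[0,1]$ and $\gamma\bar\rho(1-\alpha\bar\rho)>1$. For emphatic TD(λ) with any $\lambda$, and for true online GTD(1), there is a $c>0$ such that $\mathbb E[\theta_T^2]\ge e^{cT^2}$ for all large $T$.*

*Proof.* Condition on the first $T$ ratios being $\bar\rho$, which has probability $\bar\rho^{-T}$. Each $\theta_t$ is then a fixed linear combination of the rewards. If $h_t$ is the coefficient of one reward $R_{s+1}$, then $\mathbb E[\theta_T^2]\ge\bar\rho^{-T}h_T^2$.

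For emphatic TD(λ), the trace is $W_t\ge(\gamma\bar\rho)^t$. We have $h_{s+1}=\alpha_sW_s$ and, for $t>s$,

$$h_{t+1}=\big(1-(1-\gamma)\alpha_tW_t\big)h_t .$$

Choose $s$ so that $(1-\gamma)\alpha_tW_t\ge2$ for all $t>s$. Then $|h_{t+1}|\ge\frac12(1-\gamma)\alpha_tW_t|h_t|$.

For true online GTD(1), the gradient correction vanishes. The algorithm (van Hasselt et al., 2014, Theorem 4) becomes

$$\begin{aligned}
e_t&=\gamma\bar\rho(1-\alpha_t\bar\rho)e_{t-1}+\alpha_t\bar\rho,\\
\theta_{t+1}&=\theta_t+(R_{t+1}+\gamma\theta_t-\theta_{t-1})e_t-\alpha_t\bar\rho(\theta_t-\theta_{t-1}),
\end{aligned}$$

so $e_t$ grows at least geometrically. Choose $s$ so that $e_t\ge4/\gamma^2$ for all $t>s$. We have $h_s=0$ and $h_{s+1}=e_s>0$. If $t>s$ and $0\le h_{t-1}\le\frac\gamma2h_t$, then

$$h_{t+1}\ge\gamma e_th_t-e_th_{t-1}\ge\tfrac\gamma2e_th_t\ge\tfrac2\gamma h_t .$$

By induction, these inequalities hold for all $t>s$.

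In both cases $|h_{t+1}/h_t|$ grows at least geometrically in $t$. Hence $\log|h_T|$ is eventually at least a positive multiple of $T^2$, which outweighs the factor $\bar\rho^{-T}$. □

The hypothesis holds for all sufficiently small $\alpha$ whenever $\gamma\bar\rho>1$. This includes cases with $\gamma^2\bar\rho<1$, in which the traces have bounded variance. On the same problem, balanced TD(λ) satisfies Theorem 3(c) for $\kappa=0$ and converges in mean square for $\kappa\in(0,1]$.

The theorem is consistent with the experiments of van Hasselt et al. (2014). In their main random walk, no product of consecutive ratios within an episode exceeds $(19/18)^{15}<2.3$, so the geometric growth used above cannot occur.

## 9 Discussion

Weighting the errors and weighting the returns give the same expected update, so the choice between them is usually treated as a matter of variance. We have shown that it also determines whether the update can be stable on every stream. With half of the usual correction, applied to averaged features, every sample of the emphatic update becomes dissipative. Our stability, error and convergence results all follow from this fact.

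Other TD methods also have positive semidefinite sample matrices. Residual gradients (Baird, 1995) do, but converge to the wrong values in stochastic environments. The saddle-point form of gradient TD (Liu et al., 2015) does too, but its quadratic form involves only the auxiliary weights. The form in Lemma 1 contains the prediction itself, which is why Theorems 3 and 4 need no condition on the features beyond boundedness.

Our results have several limits.

- Theorem 1 concerns one-step updates with a fixed mixture. We do not claim that the balanced return is the only stable choice for $\lambda>0$, or that it has the least variance. Its update can be nonzero even when every TD error is zero.
- For $\lambda<1$ the algorithm converges to the emphatic solution, which generally differs from that of GTD(λ).
- Every step size is stable, but accuracy still depends on choosing it well.
- We have not optimized the dependence on $H$, and Theorem 5 does not cover $\lambda=1$.
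- For control we prove only boundedness, and we have not tested the algorithm empirically.
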